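# A Pairwise Inequality Characterizes the Worst-Case Trade-off between Byzantine Robustness and No-Attack Accuracy in Euclidean Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust aggregators protect distributed learning against Byzantine workers, but they can lose accuracy when nobody attacks. Yang, Shi and Li (2025) determined this loss for one form of guarantee: an $(f,\kappa)$-robust aggregator of $n$ vectors has worst-case squared no-attack error at least $\frac{f}{n-f}$ times their variance. We consider arbitrary collections of guarantees of the form "with $b<n/2$ Byzantine workers and total honest variance at most $\sigma^2$, the Euclidean error is at most $r$". We prove that, in every dimension, one aggregator can give all the guarantees in a collection if and only if every two of them, equal or not, satisfy
$$r+r'\ \ge\ \frac{\sigma\sqrt{b'}+\sigma'\sqrt b}{\sqrt{n-b-b'}}.$$
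This yields the exact frontier between robustness and no-attack accuracy. In particular, if a variance bound is known, one aggregator is exact without attack and minimax optimal for every $b<n/2$. For smooth objectives with bounded heterogeneity and exact gradients, the same inequality characterizes the limiting errors of arbitrary learning methods. For a finite collection, the guarantees can be approximately met by solving polynomially many convex programs.

## 1. Introduction

In distributed learning, a server combines vectors computed by many workers. Some workers may be faulty or malicious, and these are called Byzantine. The usual defense replaces the mean by a robust aggregator, such as Krum (Blanchard et al., 2017) or the coordinate-wise trimmed mean (Yin et al., 2018). Such rules are commonly compared through $(f,\kappa)$-robustness (Allouah et al., 2023; Bareilles et al., 2026). This property bounds the squared error under $f$ attackers by $\kappa$ times the honest variance.

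The defense has a cost when fewer workers attack than expected. Yang et al. (2025) proved that the no-attack coefficient of an $(f,\kappa)$-robust aggregator is at least $\frac f{n-f}$, and that the trimmed mean attains this value. For $b\le f$ actual attackers, Chen et al. (2025) placed the best coefficient between $\frac{f}{n-f-b}$ and $\frac{84f}{n-f-b}$. In robust statistics, Jain et al. (2022) observed that order-optimal error is possible when either the corruption level or the variance is known, but not when both are unknown.

The two results on aggregators concern errors that are proportional to the honest standard deviation. A system designer may want other guarantees. She may know the heterogeneity approximately, or accept a fixed error under attack in return for better accuracy without attack. This paper therefore studies the following question:

*Exactly which combinations of error guarantees, over all numbers of attackers and all levels of heterogeneity, can one aggregator provide?*

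We measure error in the Euclidean norm and heterogeneity by the total variance, as Yang et al. do. Our contributions are as follows:

- We answer the question for every $n$ and every dimension, with no loss in constants. One inequality between pairs of guarantees is necessary and sufficient (Theorems 3.1 and 3.2). The bound $\frac f{n-f}$ is one instance of it.
- We derive the exact frontier between robustness and no-attack accuracy. We show that the tension disappears when a heterogeneity bound is known, and we find the exact price of knowing this bound only up to a factor (Corollaries 3.3–3.5).
- For smooth objectives with bounded heterogeneity and exact gradients, we show that the same inequality governs all learning methods, including those with memory and randomization (Theorems 4.5 and 4.6).
- For finitely many guarantees, we give an approximation algorithm that does not enumerate subsets of workers (Theorem 5.1).

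The main new result is sufficiency. Intersecting one ball per hypothesis is an established idea (Lepski, 1991; Jain et al., 2022), and the pairwise inequality ensures that any two of these balls meet. In general, however, pairwise intersecting Euclidean balls share a point only after their radii are enlarged by a factor of up to $\sqrt2$ (Jung, 1901; Grünbaum, 1959). Gupta et al. (2023) showed that Jung's factor is unavoidable in mean estimation with replaced samples and a spectral covariance bound. We prove that the balls arising in Byzantine aggregation need no enlargement.

## 2. Preliminary

There are $n$ workers, and worker $i$ has a differentiable loss $F_i:\mathbb R^d\to\mathbb R$. An unknown set $H\subseteq[n]=\{1,\dots,n\}$ is honest, and the other $b=n-|H|$ workers send arbitrary messages. The server wants to minimize $F_H=\frac1{|H|}\sum_{i\in H}F_i$. Byzantine-robust gradient descent (ByzGD) uses the update
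$$\mathbf w_{t+1}=\mathbf w_t-\eta\,\mathbf{Agg}(\mathbf g_1,\dots,\mathbf g_n),$$
where $\mathbf g_i=\nabla F_i(\mathbf w_t)$ for $i\in H$.

We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$. For vectors $\mathbf x_1,\dots,\mathbf x_n$ and a nonempty set $S\subseteq[n]$, let
$$\bar{\mathbf x}_S=\frac1{|S|}\sum_{i\in S}\mathbf x_i,\qquad \sigma_S^2=\frac1{|S|}\sum_{i\in S}\|\mathbf x_i-\bar{\mathbf x}_S\|^2 .$$
Errors are distances, and are not squared unless we say so.

**Definition 2.1** (Specification). A *specification* is a finite or infinite set $\mathcal R$ of triples $(b,\sigma,r)$, where $0\le b<n/2$ is an integer and $\sigma,r\in[0,\infty)$. An aggregator *meets* $\mathcal R$ if, for every $(b,\sigma,r)\in\mathcal R$, every input, and every $S$ with $|S|=n-b$ and $\sigma_S\le\sigma$,
$$\|\mathbf{Agg}(\mathbf x_1,\dots,\mathbf x_n)-\bar{\mathbf x}_S\|\le r .$$
For a randomized aggregator, the left side is replaced by its expectation.

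The $(f,\kappa)$-robustness of Allouah et al. (2023) is the specification $\{(f,\sigma,\sqrt\kappa\,\sigma):\sigma\ge0\}$. The $\epsilon$-accuracy of Yang et al. (2025) is $\{(0,\sigma,\sqrt\epsilon\,\sigma):\sigma\ge0\}$.

**Definition 2.2** (Consistency). A specification is *consistent* if every two of its triples $(b,\sigma,r)$ and $(b',\sigma',r')$, not necessarily distinct, satisfy
$$r+r'\ \ge\ D(b,\sigma;b',\sigma'):=\frac{\sigma\sqrt{b'}+\sigma'\sqrt b}{\sqrt{n-b-b'}}. \tag{1}$$

For two equal triples, (1) reads $r\ge\lambda_b\sigma$, where
$$\lambda_b=\sqrt{\frac b{n-2b}}.$$

## 3. Analysis of Aggregation Error

This section states the characterization and its consequences, and sketches the main argument. Complete proofs are in Appendix A. All statements hold in every dimension $d\ge1$.

### 3.1. General Lower Bound

**Theorem 3.1** (Lower bound). *If a deterministic or randomized aggregator meets $\mathcal R$, then $\mathcal R$ is consistent.*

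The proof is the standard argument with two indistinguishable honest sets (Karimireddy et al., 2022; Allouah et al., 2023). Here the two sets may differ in size and variance.

The triples $(0,\sigma,\sqrt\epsilon\,\sigma)$ and $(f,0,0)$ give the bound $\epsilon\ge\frac f{n-f}$ of Yang et al. Replacing $0$ attackers by $b$ in the first triple gives the lower bound of Chen et al. (2025).

### 3.2. General Upper Bound

For a given input, let $\mathcal C$ be the intersection of the closed balls with center $\bar{\mathbf x}_S$ and radius $r$, over all $(b,\sigma,r)\in\mathcal R$ and all $S$ with $|S|=n-b$ and $\sigma_S\le\sigma$. If there are no such balls, let $\mathcal C=\mathbb R^d$.

**Theorem 3.2** (Upper bound). *If $\mathcal R$ is consistent, then $\mathcal C$ is nonempty for every input. Consequently, the deterministic aggregator*
$$\mathbf{Agg}_{\mathcal R}(\mathbf x_1,\dots,\mathbf x_n)=\arg\min_{\mathbf z\in\mathcal C}\|\mathbf z-\bar{\mathbf x}_{[n]}\|$$
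*meets $\mathcal R$.*

Thus a specification can be met exactly when it is consistent. Neither the dimension nor randomization affects the answer.

Every deterministic aggregator that meets $\mathcal R$ must output a point of $\mathcal C$. Among these aggregators, $\mathbf{Agg}_{\mathcal R}$ therefore has the smallest no-attack error on each individual input.

### 3.3. Analysis for Specific Guarantees

In this subsection, $1\le f<n/2$. We begin with the two cases compared by Yang et al., namely no attackers and $f$ attackers.

**Corollary 3.3** (Exact frontier). *Let $A,R:[0,\infty)\to[0,\infty)$. Some aggregator meets all the triples $(0,\sigma,A(\sigma))$ and $(f,\sigma,R(\sigma))$ if and only if, for all $\sigma\ge0$,*
$$R(\sigma)\ge\sigma\sqrt{\frac f{n-2f}}\qquad\text{and}\qquad A(\sigma)\ge\sigma\sqrt{\frac f{n-f}}-\inf R .$$

Hence an achievable robustness curve affects no-attack accuracy only through the number $\inf R$. Each unit of this allowance removes one unit of no-attack error, until that error reaches zero. The theorem of Yang et al. lies at the endpoint $\inf R=0$.

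The next result treats all numbers of attackers at once, given a guess $G$ of the heterogeneity.

**Corollary 3.4** (A heterogeneity guess). *For every $G\ge0$, there is an aggregator such that, for all inputs, all $b\le f$ and all $S$ of size $n-b$,*
$$\|\mathbf{Agg}(\mathbf x_1,\dots,\mathbf x_n)-\bar{\mathbf x}_S\|\le G\sqrt{\frac b{n-2b}}+(\sigma_S-G)_+\sqrt{\frac f{n-f-b}}. \tag{2}$$

If $\sigma_S\le G$, the bound is $\lambda_bG$. By Theorem 3.1, this is the best worst-case error even for a server that knows both $b$ and $G$. It is zero when $b=0$, and one may take $f=\lfloor\frac{n-1}2\rfloor$. So a valid heterogeneity bound removes the tension. If the guess is too small, the additional error depends only on the excess $\sigma_S-G$.

For $G=0$, (2) replaces the factor $84$ of Chen et al. by $1$. This special case is elementary, because a squared-error bound proportional to the variance can be proved one coordinate at a time. For $G>0$ that reduction is unavailable, since the server does not know how the variance is divided among the coordinates.

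**Corollary 3.5** (Price of an imprecise bound). *Let $G>0$ and $K\ge1$. The smallest $C$ for which one aggregator meets $(b,\sigma,C\lambda_b\sigma)$ for all $0\le b\le f$ and all $\sigma\in[G,KG]$ is*
$$C=\max\left\{1,\ K\sqrt{\frac{n-2}{n-1}}\right\}.$$

This is an exact counterpart, for aggregation, of the impossibility noted by Jain et al. (2022).

### 3.4. Conditions of the Worst Case

The lower bound uses two candidate honest sets whose vectors lie on a line. This raises a question:

*Can many candidate honest sets in high dimension force a larger error?*

The following intersection theorem shows that they cannot. It applies to any pairwise intersecting family of sets, and it implies Theorem 3.2.

**Theorem 3.6.** *Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, and let $\mathcal F$ be a family of nonempty, pairwise intersecting subsets of $[n]$. Suppose that numbers $r_S\ge0$ satisfy*
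$$r_S+r_{S'}\ge\sigma_S\sqrt{\frac{|S\setminus S'|}{|S\cap S'|}}+\sigma_{S'}\sqrt{\frac{|S'\setminus S|}{|S\cap S'|}}\qquad\text{for all }S,S'\in\mathcal F. \tag{3}$$
*Then some $\mathbf z\in\mathbb R^d$ satisfies $\|\mathbf z-\bar{\mathbf x}_S\|\le r_S$ for all $S\in\mathcal F$.*

*Proof sketch.* Suppose there is no such point, and put the origin where the largest violation is smallest. As in the classical proofs of the theorems of Jung and Kirszbraun, the unit vectors $\mathbf v_S$ pointing to the most violated centers average to zero under some distribution $\pi$.

Draw a pair $(S,S')$ with probability $\pi_S\pi_{S'}(1-\langle\mathbf v_S,\mathbf v_{S'}\rangle)$. An inequality for the cuts of this distribution (Lemma A.1) shows that, on average,
$$\Big\|\sum_{i\in S}\mathbf x_i\Big\|+\Big\|\sum_{i\in S'}\mathbf x_i\Big\|\le\sum_{i\in S\triangle S'}\|\mathbf x_i\| .$$
A scalar moment inequality (Lemma A.2), together with (3), gives the strict reverse inequality for every pair. This is a contradiction.

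### 3.5. More Discussion

#### 3.5.1. About the Pairwise Bound

The right side of (3) bounds $\|\bar{\mathbf x}_S-\bar{\mathbf x}_{S'}\|$, as one sees by comparing both means with the mean of the overlap. This comparison is a known identifiability argument; see, for example, Chen et al. (2024). On the line, it already proves Theorem 3.6, because finitely many pairwise intersecting intervals have a common point. The additional work is needed for $d\ge2$.

#### 3.5.2. About the Euclidean Norm

Theorem 3.2 fails if the $\ell_1$-norm replaces the Euclidean norm in both the error and $\sigma_S$. To see this, let $\mathbf x_1,\mathbf x_2,\mathbf x_3$ be the standard basis of $\mathbb R^3$, and let the other inputs be zero. Put $S_j=\{j,4,5,\dots,n\}$ for $j=1,2,3$. As $n\to\infty$, we have $\sigma_{S_j}^2\sim1/n$ and $\sigma_{[n]}^2\sim3/n$. Define
$$R=\sigma_{S_1}\sqrt{\tfrac2{n-4}},\qquad A=\sigma_{[n]}\sqrt{\tfrac2{n-2}}-R .$$

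For large $n$, the specification $\{(2,\sigma_{S_1},R),(0,\sigma_{[n]},A)\}$ is consistent. Also $n(A+3R)\to\sqrt6+2\sqrt2<6$. In each coordinate, two of the four means $\bar{\mathbf x}_{S_1},\bar{\mathbf x}_{S_2},\bar{\mathbf x}_{S_3},\bar{\mathbf x}_{[n]}$ are zero and the other two are at least $1/n$. Every point therefore has total $\ell_1$-distance at least $6/n$ from these means, so the specification cannot be met.

## 4. Convergence

We now pass from one aggregation step to a whole learning method. Fix $0<\mu\le L$. The assumptions are those of Yang et al. (2025), applied to the honest workers.

**Assumption 4.1** (Bounded loss). $F_H^*=\inf_{\mathbf w}F_H(\mathbf w)$ is finite.

**Assumption 4.2** (Smoothness). $\nabla F_H$ is $L$-Lipschitz.

**Assumption 4.3** (Heterogeneity $G$). $\frac1{|H|}\sum_{i\in H}\|\nabla F_i(\mathbf w)-\nabla F_H(\mathbf w)\|^2\le G^2$ for all $\mathbf w$.

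**Assumption 4.4** (Polyak-Łojasiewicz condition). $\|\nabla F_H(\mathbf w)\|^2\ge2\mu\,(F_H(\mathbf w)-F_H^*)$ for all $\mathbf w$.

A *$(b,G)$-instance* consists of $n-b$ honest losses satisfying Assumptions 4.1–4.3, together with a strategy for the $b$ Byzantine workers. A *learning method* is any possibly randomized procedure that interacts with the workers for $T$ rounds and outputs a point $\hat{\mathbf w}_T$. It may know $\mathcal R$, $L$ and $\mu$, but it is not told $H$ or which triple of $\mathcal R$ applies.

The method *meets $\mathcal R$ in gradient norm* if, for every $(b,G,r)\in\mathcal R$ and every $(b,G)$-instance,
$$\limsup_{T\to\infty}\mathbb E\|\nabla F_H(\hat{\mathbf w}_T)\|^2\le r^2.$$
It *meets $\mathcal R$ in loss* if, on every such instance that also satisfies Assumption 4.4,
$$\limsup_{T\to\infty}\mathbb E[F_H(\hat{\mathbf w}_T)-F_H^*]\le \frac{r^2}{2\mu}.$$

**Theorem 4.5** (Lower bound). *If a learning method meets $\mathcal R$ in gradient norm or in loss, then $\mathcal R$ is consistent.*

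**Theorem 4.6** (Upper bound). *Let $\mathcal R$ be consistent, and run ByzGD with $\mathbf{Agg}_{\mathcal R}$ and $\eta=1/L$. For every $(b,G,r)\in\mathcal R$ and every $(b,G)$-instance,*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla F_H(\mathbf w_t)\|^2\le\frac{2L[F_H(\mathbf w_0)-F_H^*]}T+r^2 .$$
*If Assumption 4.4 also holds, then*
$$F_H(\mathbf w_T)-F_H^*\le\Big(1-\frac\mu L\Big)^T[F_H(\mathbf w_0)-F_H^*]+\frac{r^2}{2\mu}.$$

A uniformly random iterate therefore meets $\mathcal R$ in gradient norm, and the last iterate meets it in loss. So consistency characterizes both notions. Memory, momentum, local steps and randomization cannot enlarge the set of achievable worst-case limits.

For example, suppose $G$ is known. With the aggregator of Corollary 3.4, ByzGD coincides with ordinary gradient descent when nobody attacks. The same method has the optimal limiting squared gradient norm $\frac{b}{n-2b}G^2$ for every $b\le f$. This does not contradict the convergence lower bound of Yang et al., because for $G>0$ the aggregator is not $(f,\kappa)$-robust for any $\kappa$.

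## 5. Computation

The set $\mathcal C$ can involve exponentially many balls. Nevertheless, the proof of Theorem 3.6 extends to a convex relaxation of polynomial size.

**Theorem 5.1.** *Let $\{(b_\ell,\sigma_\ell,r_\ell)\}_{\ell=1}^N$ be consistent, and let $\gamma\in(0,1]$ and $\delta_*>0$. There is an algorithm whose output $\mathbf z$ satisfies*
$$\|\mathbf z-\bar{\mathbf x}_S\|\le r_\ell+\gamma(r_\ell+\sigma_\ell)+\delta_*$$
*for every $\ell$ and every $S$ with $|S|=n-b_\ell$ and $\sigma_S\le\sigma_\ell$. It takes*
$$\Big\lceil 2048\,n^2\gamma^{-3}\ln\Big(1+\frac{\sqrt n\max_\ell\sigma_\ell}{\delta_*}\Big)\Big\rceil$$
*steps. Each step solves $N$ linear feasibility problems of size $O(n)$ and one second-order cone program of size $O(Nnd)$.*

This count assumes exact real arithmetic and exact solutions of the convex programs. The algorithm approximately meets the specification, but it need not approximate the particular point $\mathbf{Agg}_{\mathcal R}$. The relaxation multiplies linear constraints by a cone constraint, in the manner of lift-and-project methods (Lovász & Schrijver, 1991). We make no claim about its practical speed and report no experiments.

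## 6. Conclusion

For Euclidean error and total-variance heterogeneity, inequality (1) describes exactly which worst-case guarantees can hold together. This is true both for aggregation and for the limiting error of learning with smooth objectives and exact gradients. The tension found by Yang et al. is the endpoint of a linear frontier, and it vanishes when a heterogeneity bound is available. The corresponding characterization for other norms, or for spectral bounds on heterogeneity, is not settled here.

## A. Proof Details

### A.1. Proof of Theorem 3.1

Fix $(b,\sigma,r),(b',\sigma',r')\in\mathcal R$ and a unit vector $\mathbf e$. Let $k=n-b-b'\ge1$. Partition $[n]$ into sets $I_0,I_+,I_-$ of sizes $k,b',b$, and put
$$\mathbf x_i=\mathbf 0\ \text{ on }I_0,\qquad \mathbf x_i=\frac{\sigma(n-b)}{\sqrt{kb'}}\,\mathbf e\ \text{ on }I_+,\qquad \mathbf x_i=-\frac{\sigma'(n-b')}{\sqrt{kb}}\,\mathbf e\ \text{ on }I_- .$$
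No value is needed for an empty group.

The sets $S=I_0\cup I_+$ and $S'=I_0\cup I_-$ have sizes $n-b$ and $n-b'$. Their means are
$$\bar{\mathbf x}_S=\sigma\sqrt{b'/k}\;\mathbf e,\qquad\bar{\mathbf x}_{S'}=-\sigma'\sqrt{b/k}\;\mathbf e.$$
We have $\sigma_S=\sigma$ if $b'>0$, and $\sigma_S=0$ otherwise. Likewise $\sigma_{S'}\le\sigma'$. Both guarantees thus apply to the output $\mathbf z$ on this input, and
$$r+r'\ge\mathbb E\|\mathbf z-\bar{\mathbf x}_S\|+\mathbb E\|\mathbf z-\bar{\mathbf x}_{S'}\|\ge\|\bar{\mathbf x}_S-\bar{\mathbf x}_{S'}\|=D(b,\sigma;b',\sigma').\qquad\square$$

### A.2. Two Lemmas

**Lemma A.1.** *Let $\mathbf v_1,\dots,\mathbf v_m$ be unit vectors, and let $\pi$ be a probability vector with $\sum_j\pi_j\mathbf v_j=\mathbf 0$. Put $\omega_{jl}=\pi_j\pi_l(1-\langle\mathbf v_j,\mathbf v_l\rangle)$. Then $\omega$ is nonnegative and symmetric, and $\sum_l\omega_{jl}=\pi_j$. Moreover, for every $J\subseteq[m]$,*
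$$\Big\|\sum_{j\in J}\pi_j\mathbf v_j\Big\|\le\sum_{j\in J}\sum_{l\notin J}\omega_{jl}.$$

*Proof.* Nonnegativity and symmetry are clear, and the row sums follow from $\sum_l\pi_l\mathbf v_l=\mathbf 0$.

Let $q=\sum_{j\in J}\pi_j$ and $\mathbf y=\sum_{j\in J}\pi_j\mathbf v_j$. Since $\sum_{l\notin J}\pi_l\mathbf v_l=-\mathbf y$, we have $\|\mathbf y\|\le\min\{q,1-q\}$. The double sum equals
$$q(1-q)+\|\mathbf y\|^2=\|\mathbf y\|+(q-\|\mathbf y\|)(1-q-\|\mathbf y\|), \tag{4}$$
which is at least $\|\mathbf y\|$. $\square$

The second lemma allows fractional membership in a set, which is needed in Appendix A.6.

**Lemma A.2.** *Let $t_1,\dots,t_n\ge0$. Let $s,s',o\in[0,1]^n$ satisfy $o_i\le\min\{s_i,s_i'\}$, and write $h=\sum_is_i$, $h'=\sum_is_i'$ and $k=\sum_io_i$. Suppose that $k>0$ and that $\rho,\sigma\ge0$ satisfy*
$$\sum_is_it_i\ge h\rho,\qquad\sum_is_it_i^2\le h(\sigma^2+\rho^2). \tag{5}$$
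*Suppose that $\rho',\sigma'\ge0$ satisfy the same conditions with $s',h'$. If*
$$g:=\rho+\rho'-\sigma\sqrt{\frac{h-k}k}-\sigma'\sqrt{\frac{h'-k}k}>0,$$
*then*
$$h\rho+h'\rho'-\sum_i(s_i+s_i'-2o_i)t_i\ \ge\ kg .$$

*Proof.* Define
$$\nu=\frac1k\sum_io_it_i,\qquad a=\sum_i(s_i-o_i)t_i,\qquad c=\frac{h\rho-a}k,\qquad\tilde c=\max\{c,-\nu\}.$$
The first inequality in (5) gives $c\le\nu$, so $|\tilde c|\le\nu$. With $j=h-k$, we claim that
$$\tilde c\ge\rho-\sigma\sqrt{j/k}. \tag{6}$$

If $j=0$, then $a=0$ and $c=\rho$, so (6) holds. If $j>0$, let $\tilde a=h\rho-k\tilde c=\min\{a,\,h\rho+k\nu\}$, which lies in $[0,a]$. Apply the Cauchy–Schwarz inequality separately with the weights $o_i$ and with the weights $s_i-o_i$. Together with (5), this gives
$$h(\sigma^2+\rho^2)\ge k\nu^2+\frac{a^2}j\ge k\tilde c^{\,2}+\frac{\tilde a^2}j=h\rho^2+\frac{hk}j(\rho-\tilde c)^2 .$$
The equality follows by substituting $\tilde a=j\rho+k(\rho-\tilde c)$. This proves (6).

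Define $c'$ and $\tilde c'$ in the same way from $s'$, with the same $\nu$. By (6) and its counterpart, $\tilde c+\tilde c'\ge g>0$. Both summands are at most $\nu$, so neither can equal $-\nu$. Hence $\tilde c=c$ and $\tilde c'=c'$. The desired inequality is exactly $k(c+c')\ge kg$. $\square$

### A.3. Proofs of Theorems 3.6 and 3.2

*Proof of Theorem 3.6.* We may assume that $\mathcal F$ is nonempty. The function
$$\Phi(\mathbf z)=\max_{S\in\mathcal F}\big(\|\mathbf z-\bar{\mathbf x}_S\|-r_S\big)$$
is continuous and tends to infinity with $\|\mathbf z\|$, so it has a minimizer. Translate the inputs so that $\mathbf 0$ is a minimizer. Suppose, for a contradiction, that $\delta=\Phi(\mathbf 0)>0$.

Call $S\in\mathcal F$ active if $\|\bar{\mathbf x}_S\|=r_S+\delta$. For an active set, let $\mathbf v_S=\bar{\mathbf x}_S/\|\bar{\mathbf x}_S\|$. The origin lies in the convex hull of these unit vectors. Otherwise some $\mathbf u$ would have positive inner product with all of them, and a small step along $\mathbf u$ would decrease $\Phi$. Choose a probability vector $\pi$ on the active sets with $\sum_S\pi_S\mathbf v_S=\mathbf 0$, and let $\omega$ be as in Lemma A.1.

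Put $M_S=|S|\,\|\bar{\mathbf x}_S\|=\sum_{i\in S}\langle\mathbf x_i,\mathbf v_S\rangle$. For each $i$, apply Lemma A.1 with $J$ equal to the collection of active sets that contain $i$. This gives
$$\sum_S\pi_SM_S=\sum_i\Big\langle\mathbf x_i,\sum_{S\ni i}\pi_S\mathbf v_S\Big\rangle\le\sum_i\|\mathbf x_i\|\sum_{S\ni i}\sum_{S'\not\ni i}\omega_{SS'}=\sum_{S,S'}\omega_{SS'}\sum_{i\in S\setminus S'}\|\mathbf x_i\| .$$
Since $\omega$ is symmetric with row sums $\pi_S$, it follows that
$$\sum_{S,S'}\omega_{SS'}\Big(M_S+M_{S'}-\sum_{i\in S\triangle S'}\|\mathbf x_i\|\Big)\le0. \tag{7}$$

Now fix active sets $S$ and $S'$. In Lemma A.2, take $t_i=\|\mathbf x_i\|$, and let $s,s',o$ be the indicators of $S$, $S'$ and $S\cap S'$. Take $(\rho,\sigma)=(\|\bar{\mathbf x}_S\|,\sigma_S)$ and $(\rho',\sigma')=(\|\bar{\mathbf x}_{S'}\|,\sigma_{S'})$. The first condition in (5) is the triangle inequality, and the second holds with equality. By (3), $g\ge2\delta>0$.

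Every bracket in (7) is therefore strictly positive. The weights $\omega_{SS'}$ are nonnegative and sum to one, which contradicts (7). Hence $\Phi(\mathbf 0)\le0$. $\square$

*Proof of Theorem 3.2.* Fix an input. For nonempty $S$, let
$$r_S=\inf\{r:\ (n-|S|,\sigma,r)\in\mathcal R\text{ for some }\sigma\ge\sigma_S\},$$
and let $\mathcal F=\{S:r_S<\infty\}$.

Suppose that the triples $(b,\sigma,r)$ and $(b',\sigma',r')$ apply to $S$ and $S'$, respectively. Then
$$|S\cap S'|\ge n-b-b'>0,\qquad|S\setminus S'|\le b',\qquad|S'\setminus S|\le b.$$
So the right side of (3) is at most $D(b,\sigma;b',\sigma')\le r+r'$. Taking infima over the triples proves (3), and Theorem 3.6 gives a point of $\mathcal C$.

The set $\mathcal C$ is closed and convex, so it has a unique point nearest to $\bar{\mathbf x}_{[n]}$. By the definition of $\mathcal C$, this point satisfies every guarantee. $\square$

### A.4. Proofs of Corollaries 3.3–3.5

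By Theorems 3.1 and 3.2, it suffices in each case to examine consistency.

*Proof of Corollary 3.3.* Two triples with $b=b'=0$ impose no condition. Two triples with $b=b'=f$ require $R(\sigma)+R(\sigma')\ge\lambda_f(\sigma+\sigma')$. These conditions together are equivalent to $R(\sigma)\ge\lambda_f\sigma$ for all $\sigma$. Mixed pairs require $A(\sigma)+R(\sigma')\ge\sigma\sqrt{f/(n-f)}$ for all $\sigma$ and $\sigma'$, which is the second stated condition. $\square$

For the other two corollaries, note that $n\ge3$, and put $K_0=\sqrt{(n-1)/(n-2)}$. We first show that
$$D(b,\sigma;b',\sigma')\le\lambda_b\sigma+\lambda_{b'}\sigma'\qquad\text{if }\max\{\sigma,\sigma'\}\le K_0\min\{\sigma,\sigma'\}. \tag{8}$$

For $b=b'$ this is an equality. Otherwise, assume by symmetry that $j=b'-b\ge1$, and let $k=n-b-b'\le n-1$. Then (8) reads $\sigma X\le\sigma'Y$, where
$$X=\sqrt{\frac{b'}k}-\sqrt{\frac b{k+j}}\ge0,\qquad Y=\sqrt{\frac{b'}{k-j}}-\sqrt{\frac bk}.$$
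This holds because $\sigma\le K_0\sigma'$ and
$$K_0X\le\sqrt{\frac k{k-j}}\,X=\sqrt{\frac{b'}{k-j}}-\sqrt{\frac{bk}{k^2-j^2}}\le Y .$$

*Proof of Corollary 3.4.* For each $b\le f$ and $\sigma\ge0$, let $r$ be the right side of (2) with $\sigma$ in place of $\sigma_S$. For $b,b'\le f$,
$$D(b,\sigma;b',\sigma')\le D(b,G;b',G)+(\sigma-G)_+\sqrt{\frac f{n-f-b}}+(\sigma'-G)_+\sqrt{\frac f{n-f-b'}} .$$
By (8), the first term on the right is at most $(\lambda_b+\lambda_{b'})G$. Hence these triples form a consistent specification. $\square$

*Proof of Corollary 3.5.* Pairing $(1,G,C\lambda_1G)$ with itself gives $C\ge1$. Pairing it with $(0,KG,0)$ gives $C\ge K/K_0$.

Conversely, let $C=\max\{1,K/K_0\}$. For $\sigma\in[G,KG]$, put $\hat\sigma=\max\{\sigma,CG\}$. Then $\sigma\le\hat\sigma\le C\sigma$, and any two values of $\hat\sigma$ are within a factor $K_0$ of each other. By (8),
$$D(b,\sigma;b',\sigma')\le D(b,\hat\sigma;b',\hat\sigma')\le C\lambda_b\sigma+C\lambda_{b'}\sigma'.\qquad\square$$

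### A.5. Proofs of Theorems 4.5 and 4.6

*Proof of Theorem 4.5.* Fix $(b,G,r),(b',G',r')\in\mathcal R$. Take the vectors $\mathbf x_i$ and the sets $S,S'$ from Appendix A.1, with $\sigma=G$ and $\sigma'=G'$. Let every worker follow the protocol with the loss
$$F_i(\mathbf w)=\frac\mu2\|\mathbf w\|^2+\langle\mathbf x_i,\mathbf w\rangle .$$

This execution is a $(b,G)$-instance with $H=S$, and also a $(b',G')$-instance with $H=S'$. In both cases
$$\nabla F_H(\mathbf w)=\mu\mathbf w+\bar{\mathbf x}_H,\qquad F_H(\mathbf w)-F_H^*=\frac{\|\nabla F_H(\mathbf w)\|^2}{2\mu}.$$
So Assumption 4.4 holds, and the two notions of meeting $\mathcal R$ agree on these instances. The output has the same distribution in both instances. Minkowski's inequality gives, for every $T$,
$$\big(\mathbb E\|\nabla F_S(\hat{\mathbf w}_T)\|^2\big)^{1/2}+\big(\mathbb E\|\nabla F_{S'}(\hat{\mathbf w}_T)\|^2\big)^{1/2}\ge\|\bar{\mathbf x}_S-\bar{\mathbf x}_{S'}\|=D(b,G;b',G').$$
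Taking upper limits proves (1). $\square$

*Proof of Theorem 4.6.* We use the standard descent argument for inexact gradients, as do Yang et al. (2025). By Assumption 4.3 and Theorem 3.2, the aggregate $\mathbf a_t$ at step $t$ satisfies $\|\mathbf a_t-\nabla F_H(\mathbf w_t)\|\le r$. By smoothness,
$$F_H(\mathbf w_{t+1})-F_H(\mathbf w_t)\le-\frac1L\langle\nabla F_H(\mathbf w_t),\mathbf a_t\rangle+\frac{\|\mathbf a_t\|^2}{2L}\le\frac{r^2-\|\nabla F_H(\mathbf w_t)\|^2}{2L}.$$
Summing over $t$ gives the first bound. Under Assumption 4.4, the gap $e_t=F_H(\mathbf w_t)-F_H^*$ satisfies $e_{t+1}\le(1-\mu/L)e_t+r^2/(2L)$. Iterating gives the second bound. $\square$

### A.6. Proof of Theorem 5.1

Put $h_\ell=n-b_\ell$, $\zeta=\gamma^2/(64n)$ and $\chi=\gamma/(8n)$. Say that $S$ has *type* $\ell$ if $|S|=h_\ell$ and $\sigma_S\le\sigma_\ell$. The algorithm maintains a point $\mathbf z$ and a number $\delta>0$ such that
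$$\|\mathbf z-\bar{\mathbf x}_S\|\le R_\ell:=r_\ell+\gamma(r_\ell+\sigma_\ell)+\delta\qquad\text{for all }\ell\text{ and all }S\text{ of type }\ell. \tag{9}$$

**Initialization.** Let $\mathbf z$ be the coordinate-wise lower median. If $|S|>n/2$, each coordinate of $\mathbf z$ lies between the smallest and largest values of that coordinate on $S$. Hence $\|\mathbf z-\bar{\mathbf x}_S\|^2\le|S|\sigma_S^2$. So (9) holds with $\delta=\delta_*+\sqrt n\max_\ell\sigma_\ell$.

**The relaxation.** Given (9), let
$$t_i=\|\mathbf x_i-\mathbf z\|,\qquad\rho_\ell=(1-\zeta)R_\ell,\qquad W_\ell=R_\ell+\sigma_\ell.$$
Call a set $S$ of type $\ell$ *critical* if $\|\bar{\mathbf x}_S-\mathbf z\|\ge\rho_\ell$. The indicator of such a set lies in the polytope
$$Q_\ell=\Big\{s\in[0,1]^n:\ \sum_is_i=h_\ell,\ \ \sum_is_it_i\ge h_\ell\rho_\ell,\ \ \sum_is_it_i^2\le h_\ell(\sigma_\ell^2+R_\ell^2)\Big\}.$$
The relaxation uses only those $\ell$ for which $Q_\ell$ is nonempty.

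Let $\mathbb L=\{(a,\mathbf y)\in\mathbb R^{1+d}:\|\mathbf y\|\le a\}$, and define $[(a,\mathbf y),(a',\mathbf y')]=aa'-\langle\mathbf y,\mathbf y'\rangle$. This symmetric bilinear form is nonnegative on $\mathbb L\times\mathbb L$. Introduce variables $P^\ell=(\pi_\ell,\mathbf m_\ell)$ and $P_i^\ell=(q_i^\ell,\mathbf y_i^\ell)$ in $\mathbb R^{1+d}$, subject to three conditions:

1. For each defining inequality $\alpha_0+\sum_i\alpha_is_i\ge0$ of $Q_\ell$, we require $\alpha_0P^\ell+\sum_i\alpha_iP_i^\ell\in\mathbb L$. The defining equality counts as two inequalities.
2. For each $\ell$, we require $\sum_i\langle\mathbf x_i-\mathbf z,\mathbf y_i^\ell\rangle\ge h_\ell\rho_\ell\pi_\ell$.
3. We require $\sum_\ell\pi_\ell=1$.

Condition 1 includes $P_i^\ell\in\mathbb L$ and $P^\ell-P_i^\ell\in\mathbb L$, so $P^\ell\in\mathbb L$. By Farkas' lemma, an affine function that is nonnegative on $Q_\ell$ is a nonnegative combination of the defining inequalities and the constant $1$. Condition 1 therefore extends to every such function.

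Let $\mathcal M$ be the set of feasible values of $\mathbf m=\sum_\ell\mathbf m_\ell$. It is compact and convex. For a critical set $S$ of type $\ell$, it contains the unit vector $\mathbf v_S$ in the direction of $\bar{\mathbf x}_S-\mathbf z$. To see this, take $P^\ell=(1,\mathbf v_S)$, take $P_i^\ell=P^\ell$ for $i\in S$, and set all other variables to zero.

**Claim.** *Every $\mathbf m\in\mathcal M$ satisfies $\|\mathbf m\|\ge\chi$.*

*Step 1: a pairwise margin.* Fix $s\in Q_\ell$ and $s'\in Q_{\ell'}$, and put $o_i=(s_i+s_i'-1)_+$. Then $k=\sum_io_i\ge n-b_\ell-b_{\ell'}\ge1$, and $h_\ell-k\le b_{\ell'}\le n/2$. Condition (5) holds for $s$ with $\rho=\rho_\ell$ and
$$\sigma=\sqrt{\sigma_\ell^2+R_\ell^2-\rho_\ell^2}\le\sigma_\ell+\sqrt{2\zeta}\,R_\ell.$$
The analogous statements hold for $s'$.

We have $R_\ell-r_\ell\ge\gamma W_\ell/2$ and $\zeta+\sqrt{\zeta n}\le\gamma/4$. By consistency, the quantity $g$ in Lemma A.2 therefore satisfies
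$$g\ge(1-\zeta-\sqrt{\zeta n})(R_\ell+R_{\ell'})-r_\ell-r_{\ell'}\ge\frac\gamma4(W_\ell+W_{\ell'})>0 .$$
Put $c_\ell=h_\ell\rho_\ell-\gamma W_\ell/4$. Since $k\ge1$, Lemma A.2 gives
$$c_\ell+c_{\ell'}-\sum_it_i(s_i+s_i')+2\sum_it_i(s_i+s_i'-1)_+\ge0\qquad\text{on }Q_\ell\times Q_{\ell'}. \tag{10}$$

*Step 2: lifting.* We have $u_+=\max_{\theta\in[0,1]}\theta u$. By von Neumann's minimax theorem, there is one $\theta\in[0,1]^n$ such that (10) still holds on $Q_\ell\times Q_{\ell'}$ when each $(s_i+s_i'-1)_+$ is replaced by $\theta_i(s_i+s_i'-1)$.

The resulting left side is affine. By shifting a constant, it can be written as $\varphi(s)+\varphi'(s')$, where $\varphi$ and $\varphi'$ are affine and nonnegative on $Q_\ell$ and $Q_{\ell'}$, respectively. We obtain the polynomial identity
$$c_\ell+c_{\ell'}-\sum_it_i\big(s_i(1-s_i')+(1-s_i)s_i'\big)=\varphi(s)+\varphi'(s')+2\sum_it_i\big((1-\theta_i)s_is_i'+\theta_i(1-s_i)(1-s_i')\big).$$

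Replace the monomials $1,\ s_i,\ s_j',\ s_is_j'$ by $[P^\ell,P^{\ell'}],\ [P_i^\ell,P^{\ell'}],\ [P^\ell,P_j^{\ell'}],\ [P_i^\ell,P_j^{\ell'}]$. Each term on the right becomes a nonnegative multiple of the form evaluated at two elements of $\mathbb L$. So the left side becomes nonnegative.

Write $P=\sum_\ell P^\ell=(1,\mathbf m)$ and $P_i=\sum_\ell P_i^\ell=(q_i,\mathbf y_i)$. Summing over $\ell,\ell'$ and dividing by two gives
$$\sum_\ell c_\ell\,[P^\ell,P]\ \ge\ \sum_it_i\,[P_i,P-P_i]. \tag{11}$$

*Step 3: the two sides of (11).* Let $\overline W=\sum_\ell\pi_\ell W_\ell>0$ and $E=\sum_\ell\pi_\ell h_\ell\rho_\ell$. We have $|c_\ell|\le nW_\ell$ and $|[P^\ell,P]-\pi_\ell|\le\pi_\ell\|\mathbf m\|$. So the left side of (11) is at most
$$E-\frac\gamma4\overline W+n\overline W\|\mathbf m\|.$$

For the right side, $P_i\in\mathbb L$ gives $q_i\ge\|\mathbf y_i\|$, and $P-P_i\in\mathbb L$ gives $1-q_i\ge\|\mathbf y_i\|-\|\mathbf m\|$. By the algebraic identity (4),
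$$[P_i,P-P_i]=\|\mathbf y_i\|+(q_i-\|\mathbf y_i\|)(1-q_i-\|\mathbf y_i\|)-\langle\mathbf y_i,\mathbf m\rangle\ge\|\mathbf y_i\|-q_i\|\mathbf m\| .$$
Condition 2 gives $\sum_it_i\|\mathbf y_i\|\ge E$. On $Q_\ell$, the Cauchy–Schwarz inequality gives $\sum_is_it_i\le nW_\ell$. The extended Condition 1 then gives $\sum_it_iq_i\le n\overline W$.

The right side of (11) is thus at least $E-n\overline W\|\mathbf m\|$. Comparing the two estimates yields $\|\mathbf m\|\ge\gamma/(8n)=\chi$, which proves the claim.

**The update.** Put $\tau=\zeta\delta/2$. If $\mathcal M$ is empty, there is no critical set, and we let $\mathbf z^+=\mathbf z$. Otherwise, compute the point $\mathbf m^*$ of least norm in $\mathcal M$. This is a second-order cone program. Let $\mathbf u=\mathbf m^*/\|\mathbf m^*\|$ and $\mathbf z^+=\mathbf z+\tau\mathbf u$.

Suppose first that $S$ is critical of type $\ell$. Optimality of $\mathbf m^*$ gives $\langle\mathbf u,\mathbf v_S\rangle\ge\|\mathbf m^*\|\ge\chi$. The distance $\rho=\|\bar{\mathbf x}_S-\mathbf z\|$ satisfies $\delta/2\le\rho\le R_\ell$. Since $\zeta\le\chi$,
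$$\|\bar{\mathbf x}_S-\mathbf z^+\|\le\sqrt{\rho^2-2\rho\tau\chi+\tau^2}\le\rho-\tau\chi+\frac{\tau^2}{2\rho}\le R_\ell-\frac{\tau\chi}2 .$$
If $S$ has type $\ell$ and is not critical, then
$$\|\bar{\mathbf x}_S-\mathbf z^+\|\le(1-\zeta)R_\ell+\tau\le R_\ell-\tau.$$

In both cases, (9) holds for $\mathbf z^+$ with $\delta$ replaced by
$$\delta-\frac{\tau\chi}2=\Big(1-\frac{\gamma^3}{2048\,n^2}\Big)\delta .$$
After the stated number of steps, $\delta\le\delta_*$. $\square$
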